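# On the limits of selecting relevant variables in complex systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marsili, Mastromatteo and Roudi proposed to identify the relevant variables of a complex system by maximizing $\hat H[K]$, the entropy of the frequencies with which their states occur in a sample. We study how well this can be done efficiently. For $M$ independent observations of $N$ variables over a fixed finite alphabet, we show that adding the variables in random order, and keeping the best set met on the way, gives in expectation at least a fraction of order $1/\log N$ of the optimum, up to a vanishing additive error. No polynomial time algorithm guarantees a better order, even for binary variables, unless NP has randomized algorithms running in time $n^{O(\log\log n)}$. Assuming only $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial time algorithm guarantees more than $O(\log\log\log M)$, even when some set of variables comes within a constant of the absolute ceiling $\frac12\log(2M)$. These lower bounds are asymptotic and concern the worst case. They come from a construction that hides a prescribed distribution, such as a Zipf law with repeated ranks, among the marginals of a larger system.

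## 1 Introduction

A protein family or a population of neurons is described by so many variables that almost no state is observed twice. Frequencies become informative only after most of the variables are discarded, and one has to decide which to keep.

Marsili, Mastromatteo and Roudi [1] suggested a criterion that needs no model: keep the variables whose sample has the largest entropy of frequencies $\hat H[K]$, now called the *relevance*. They argued that the samples which maximize it follow power laws, and interpreted Zipf's law as the sign of a good choice of variables. Later work developed the statistical foundations of this idea [2, 3, 4].

The search for such variables is less well understood. Ref. [1] uses a greedy algorithm and points out that it may miss the optimum. Critical Variable Selection [5] uses local search with restarts, and small systems have been treated by enumeration [6]. We know of no approximation guarantee for the problem, and of no lower bound.

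This leaves two questions. How much relevance can be secured with no insight into the system? And if some variables do give a nearly maximally informative sample, can an efficient algorithm be sure to come close to it?

Section 2 fixes the notation and quantifies the relevance created by sampling noise. In Section 3 we show that, for independent observations over a fixed alphabet, a random ordering of the $N$ variables loses at most a factor $O(\log N)$ in expectation, up to a vanishing additive error.

Section 4 contains the main construction. It turns a Boolean formula into a system of binary variables. If the formula is satisfiable, one marginal of the system is a distribution that we may choose from a broad class. If it is not, all the marginals have small relevance at once. Section 5 deduces that, under a standard complexity assumption, the random ordering has the best worst case guarantee of any polynomial time algorithm, up to a constant factor.

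## 2 The setup

A system is a law $p$ on states $s=(s_1,\dots,s_N)$, where $N\ge2$ and each variable takes $q\ge 2$ values. We observe $M\ge3$ independent draws $s^{(1)},\dots,s^{(M)}$. Logarithms are natural, $[N]=\{1,\dots,N\}$, and $c,C$ are positive absolute constants whose values may change.

For $S\subseteq[N]$, call the restriction $s_S$ the *pattern* of $s$ on $S$. Let $K_i$ be the number of sample points with the same pattern as point $i$. Let $\chi_i$ be the fraction of points $j$ with $K_j=K_i$. The resolution and the relevance of $S$ are

$$\hat H[s_S]=\frac1M\sum_i\log\frac M{K_i},\qquad R(S)=\hat H[K]=-\frac1M\sum_i\log\chi_i .$$

Equivalently, $R(S)=-\sum_k\frac{km_k}{M}\log\frac{km_k}{M}$, where $m_k$ is the number of patterns seen $k$ times. The goal is to approach $R^*=\max_S R(S)$.

The frequency is a function of the pattern, and a sample has at most $\sqrt{2M}$ distinct positive frequencies. Hence

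$$R^*\le \hat H[s],\qquad R^*\le\tfrac12\log(2M), \tag{1}$$

where $\hat H[s]$ is the resolution of the full set $[N]$.

Allowing any $p$ agrees with the framework of [1], since every law of full support has the Gibbs form for some objective function. Full support can be arranged by mixing in the uniform law with weight $M^{-2}$, which affects the sample with probability at most $1/M$.

### 2.1 Sampling noise as a source of relevance

Equally likely patterns are rarely seen equally often, so a finite sample has relevance even when the system has no structure. This was noted numerically in [6]. To quantify it, let $\ell_s(S)$ be minus the logarithm of the probability of the pattern $s_S$. This quantity increases with $S$. We shall use the elementary bound

$$E\,\frac1{1+\mathrm{Bin}(m,a)}\le\frac1{(m+1)a}. \tag{2}$$

**Lemma 1.** *For every fixed $S$,*

$$E\,R(S)\ \ge\ E_{s\sim p}\Big[\min\Big\{\ell_s(S),\ \frac{\log M-\ell_s(S)}2\Big\}-\log4\Big]^+ .$$

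*Proof.* Condition on the pattern of point 1, and let $a$ be its probability. Suppose point 2 has a given different pattern, and let $m$ of the other $M-2$ points show one of these two patterns. Given $m$, a tie $K_1=K_2$ requires $m$ to be even, and has probability at most $\binom m{m/2}2^{-m}\le(m+1)^{-1/2}$. By (2) and Jensen's inequality, a tie has probability at most $((M-1)a)^{-1/2}$. Therefore

$$E[\chi_1\mid s^{(1)}_S]\le \frac1M+a+\frac1{\sqrt{(M-1)a}}\le4\max\Big\{a,\frac1{\sqrt{Ma}}\Big\}.$$

Apply Jensen's inequality to $-\log\chi_1$, which is nonnegative. ∎

## 3 Selecting variables blindly

Put the variables in uniformly random order, and let $R_{\rm blind}$ be the largest relevance of an initial segment. Finding it takes $N$ evaluations of $R$.

**Theorem 1.** *For every law $p$ on $N$ variables with $q$ values, and $M$ independent observations,*

$$E\,R^*\ \le\ E\,\hat H[s]\ \le\ C_q\log N\cdot E\,R_{\rm blind}+CM^{-1/5},$$

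*where $C_q$ depends only on $q$.*

The reason is that a typical pattern cannot pass abruptly from very common to very rare. It stays in the range covered by Lemma 1 while the number of selected variables doubles, and there are only $O(\log N)$ doublings.

*Proof.* Write $L=\log M$, $\bar R=E\,R_{\rm blind}$ and $\ell_s=\ell_s([N])$. Any initial segment chosen without looking at the sample has expected relevance at most $\bar R$. By (2) and Jensen's inequality,

$$E\,\hat H[s]\le E_{s\sim p}\min\{\ell_s,L\}.$$

We bound the right side in three steps.

*Step 1: the most likely state.* Let $\epsilon=1-\max_s p_s$. Take the first initial segment whose most likely pattern has probability at most $1/2$, or $[N]$ if there is none. The probability $a$ of this pattern satisfies $a\ge1/(2q)$ and $1-a\ge\epsilon/2$.

Suppose point 1 shows this pattern and point 2 shows another. Among points $3,\dots,M-1$, the first pattern is at least as frequent as the second with probability at least $1/2$. Point $M$ shows the first with probability $a$. Thus $P(K_1\ne K_2)\ge a^2(1-a)/2$. Since $-\log\chi\ge1-\chi$,

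$$\bar R\ge\tfrac23P(K_1\neq K_2)\ge\frac{\epsilon}{24q^2}.$$

Using $-(1-\epsilon)\log(1-\epsilon)\le\epsilon$, we obtain for every $\Lambda>0$

$$E\min\{\ell_s,\Lambda\}\le\epsilon(1+\Lambda)\le24q^2(1+\Lambda)\bar R. \tag{3}$$

This proves the theorem when $L\le8\log(qN)+24$. From now on we may assume $qN\le M^{1/8}$ and $L\ge24$.

*Step 2: states with $\ell_s\le3L/4$.* For these, $\min\{\ell_s,(L-\ell_s)/2\}\ge\ell_s/6$. Also $\ell\le\min\{\ell,9\}+6[\ell/6-\log4]^+$ for all $\ell\ge0$. By (3) and Lemma 1 with $S=[N]$, these states contribute at most $(240q^2+6)\bar R$.

*Step 3: states with $\ell_s>3L/4$.* Call them rare, and let $\eta$ be their total probability. It remains to bound $\eta L$.

Let $S_\tau$ contain each variable independently with probability $1-e^{-\tau}$. It is distributed as an initial segment of random length. For a rare state $s$, the probability that $\ell_s(S_\tau)\ge L/8$ is continuous and nondecreasing in $\tau$. It lies between $1-Ne^{-\tau}$ and $1-e^{-N\tau}$, so it equals $1/2$ at some $\tau_s\in[(\log2)/N,\log(2N)]$.

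Round each $\tau_s$ up to a power of two. There are $D\le C\log N$ possible outcomes. Hence there is a $\tau$ for which the rare states with $\tau/2\le\tau_s\le\tau$ have total probability at least $\eta/D$.

We now use a stopping argument of the kind introduced by Hoffmann-Jørgensen [7]. Write $S=S_\tau=S'\cup S''$, where $S'$ and $S''$ are independent copies of $S_{\tau/2}$. Say that $s$ *splits at* $j$ if

$$\ell_s(S\cap[1,j)),\qquad \ell_s(S'\cap(j,N]),\qquad \ell_s(S''\cap(j,N])$$

are all less than $L/8$.

Fix a rare $s$ with $\tau/2\le\tau_s\le\tau$. Reveal $S'$ and $S''$ in index order, stopping at the first $j$ with $\ell_s(S\cap[1,j])\ge L/8$. We stop with probability at least $1/2$. The unrevealed parts of $S'$ and $S''$ are independent, and each gives a value below $L/8$ with probability at least $1/2$. So, with probability at least $1/8$, we have $\ell_s(S)\ge L/8$ and $s$ splits somewhere.

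For fixed $S',S''$ and $j$, the states that split at $j$ show at most $qM^{3/8}$ patterns on $S$. Those among them with $\ell_s(S)>3L/4$ thus have total probability at most $qM^{-3/8}$. Summing over $j$ gives at most $M^{-1/4}$. Consequently

$$P_{s,S}\big(L/8\le\ell_s(S)\le3L/4\big)\ge\frac{\eta}{8D}-M^{-1/4}.$$

On this event the integrand in Lemma 1 is at least $L/8-\log4\ge L/16$. Therefore $\eta L\le128D\bar R+8DLM^{-1/4}$. As $D\le C\log N\le CL$, the theorem follows. ∎

Set

$$\lambda=\frac{\log M}{\log N}.$$

We have shown that every undersampled system, meaning one with $E\hat H[s]$ of order $\log M$, yields an expected relevance of order at least $\lambda$ to blind selection. Its optimum therefore lies between order $\lambda$ and $\frac12\log(2M)$. We next show that these two extremes can be hard to tell apart.

## 4 Hiding an informative sample

Let $\omega=(\omega_1,\dots,\omega_B)$ be a probability vector and $Q$ a positive integer. The *target law* $\omega\otimes Q$ has $BQ$ states $(b,y)$, with probabilities $\omega_b/Q$. We take the $\omega_b$ to be rational, with bit length polynomial in $M$.

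**Theorem 2.** *From a sufficiently large 3-CNF formula $\varphi$ one can compute an integer $N$ with $|\varphi|\le N\le|\varphi|^C$. For any $M$ with $N^8\le M\le\exp(N^c)$, one can then compute an integer $Q\in[M^{1/16},M^{1/8}]$ with the following property.*

*Given any $\omega$ with $B\le M$ and $\max_b\omega_b\le M^{-1/4}$, a randomized procedure builds a law $p$ on $\{0,1\}^N$ and draws $M$ independent points from it. All of this takes time polynomial in $M$. With probability at least $1-1/N$:*

*(i) if $\varphi$ is satisfiable, some marginal of $p$ is exactly $\omega\otimes Q$, up to renaming its states;*

*(ii) if $\varphi$ is unsatisfiable, then*

$$R^*\le C\lambda\log\Big(2+\frac{\log\log N}{\lambda}\Big). \tag{4}$$

The mechanism is as follows. The points are divided into blocks whose activities range over about $\log N$ scales. In a quiet block, the selected variables are nearly always zero. In an active block, a logically consistent selection reads the same hidden quantities many times, and so reveals the target state and nothing more. An inconsistent selection reads so many different quantities that the points become unique. Neither the zero pattern nor unique patterns carry appreciable relevance, so an inconsistent selection profits only from the few scales in between.

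### 4.1 Constraints and bundles

We use the hardness of Label Cover. It follows from the PCP theorem [8] and parallel repetition [9], applied to the regular formulas of [10].

> For every $\delta>0$ there are an integer $A$ and a polynomial time map sending each 3-CNF formula to a biregular bipartite graph $(U,V,\mathcal E)$, with a function $f_{uv}:[A]\to[A]$ on each edge. A labeling $\sigma:U\cup V\to[A]$ satisfies the edge $uv$ if $f_{uv}(\sigma(u))=\sigma(v)$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most a fraction $\delta$ of them.

Fix $\delta=2^{-11}$, so that $A$ is an absolute constant, and put $n=|U|+|V|$. By taking disjoint copies we may assume $n\ge|\varphi|$. Write $u\sim v$ for adjacency. Each vertex is adjacent to the same fraction $\kappa=|\mathcal E|/(|U||V|)\ge1/n$ of the opposite side.

Let $r=\lceil224\log n\rceil$. Draw a list $W$ of $n^7$ *bundles* $w=(u_1,\dots,u_r)$, independently and uniformly from $U^r$. This is the sampling device of Zuckerman [11], used here much as in Moshkovitz's fortification [12]. Except with probability $e^{-cn}$, the list has two properties.

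**(W1)** Each $u\in U$ fills at least a fraction $1/(2|U|)$ of all the positions in $W$.

**(W2)** For every $W'\subseteq W$ with $|W'|\ge8n$, the vertex in a random position of a random bundle of $W'$ is within total variation distance $1/4$ of uniform.

The first is a Chernoff bound. For the second, fix $T\subseteq U$ and call a bundle bad if more than a fraction $|T|/|U|+1/8$ of its positions lie in $T$. By Hoeffding's inequality this has probability at most $e^{-r/32}\le n^{-7}$. So the probability that some $T$ has at least $n$ bad bundles is at most $2^n/n!$. Outside this event, for every $T$, bad bundles form at most $1/8$ of $W'$, which gives (W2). We fix a list with both properties.

### 4.2 The system

There is one binary variable $(w,\vec a)$ for each $w\in W$ and $\vec a=(a_1,\dots,a_r)\in[A]^r$. Thus $N=n^7A^r\le n^C$. Choose $c$ in Theorem 2 so that $M\le e^n$, and set

$$t=\Big\lceil\max\Big\{\frac{\log M}{\log n},\,8\log\log n\Big\}\Big\rceil,\qquad Z=\lfloor M^{1/(8t)}\rfloor,\qquad Q=Z^t,\qquad J=\lfloor\log_2n\rfloor .$$

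For large $n$ we have $t,Z\le n$ and $M^{1/(8t)}\ge4$. It follows that $M^{1/16}\le Q\le M^{1/8}$.

For each *block* $b\in[B]$, independently, draw the following data:

- vertices $v_1,\dots,v_t$, independent and uniform in $V$;
- an *activity* $\rho$, uniform in $\{2^{-d}/(8n):1\le d\le J\}$;
- a set of *active* bundles, containing each $w$ independently with probability $\rho$;
- for each bundle, an independent uniform *probe* $(l,j,z)\in[t]\times[r]\times[Z]$.

These data define $p$. To draw a point, choose a block $b$ with probability $\omega_b$, and an array $Y=(Y_{l,g})_{l\in[t],\,g\in[A]}$ of independent uniform elements of $[Z]$. Suppose that, in block $b$, the bundle $w$ is active and its probe $(l,j,z)$ satisfies $u_j\sim v_l$. We then say that the variable $(w,\vec a)$ *tests* the entry $(l,g)$ for the value $z$, where $g=f_{u_jv_l}(a_j)$. The variable equals 1 if $Y_{l,g}=z$. In every other case it equals 0.

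Let $S_0$ consist of one variable from each bundle of a nonempty set $W'\subseteq W$. Let $\mu$ be the law of $(u_j,a_j)$ for a uniform variable of $S_0$ and a uniform position $j$. Define

$$\nu_v(g)=\frac1\kappa\,\mu\{(u,a):u\sim v,\ f_{uv}(a)=g\},\qquad x=\frac{\rho\kappa|W'|}{tZ}.$$

Given the vertices and the activity of a block, the variables of $S_0$ choose their tests independently, and each makes at most one. Moreover,

$$E\,\#\{\text{variables of }S_0\text{ testing }(l,g)\text{ for }z\}=x\,\nu_{v_l}(g). \tag{5}$$

### 4.3 The satisfiable case

Let $\sigma$ satisfy all edges. Let $S_0$ contain, for each $w\in W$, the variable with $a_j=\sigma(u_j)$ for all $j$. These variables test only the entries $(l,\sigma(v_l))$. So the pattern on $S_0$ is a function of $(b,y)$, where $y=(Y_{l,\sigma(v_l)})_{l\le t}$. The pair $(b,y)$ has law $\omega\otimes Q$, and it remains to show that the function is injective.

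Condition on all vertices and activities. By (W1), $\nu_v(\sigma(v))\ge1/2$ for every $v$. Since $\rho\ge1/(8n^2)$, we have $x\ge n^2/8$ in every block.

Consider two states in the same block, with $y_l\ne y'_l$. Their patterns differ as soon as some variable tests $(l,\sigma(v_l))$ for $y_l$. By (5), this fails with probability at most $e^{-n^2/16}$.

Now consider two states in different blocks. The expected number of variables equal to 1 on the first is at least $n^2/16$. Each variable is independently inactive in the second block, with probability at least $1/2$. So the two patterns agree with probability at most $e^{-n^2/32}$.

There are at most $(BQ)^2\le e^{3n}$ pairs of states. A union bound proves (i).

### 4.4 The unsatisfiable case

Fix a nonempty set $S$ of variables. Let $W'$ be the set of bundles that occur in $S$, and let $S_0\subseteq S$ contain one variable from each. Call a label $g$ *heavy* at $v$ if $\nu_v(g)\ge1/(8A)$. Call $v$ *ambiguous* if it has at least 256 heavy labels.

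**Lemma 2.** *If $|W'|\ge8n$, at least half of the vertices of $V$ are ambiguous.*

*Proof.* For each $u$ with $\mu(u)>1/|U|$, scale $\mu(u,\cdot)$ down to total mass $1/|U|$. By (W2), the resulting measure has mass at least $3/4$. Define $\nu'_v\le\nu_v$ from it as above. For uniform $v$, biregularity gives

$$\sum_g\nu'_v(g)\le1,\qquad E_v\sum_g\nu'_v(g)\ge\frac34 .$$

Label each $v$ by a maximizer of $\nu'_v$. Label each $u$ at random from $\mu(\cdot\mid u)$, or arbitrarily if $\mu(u)=0$. The expected fraction of satisfied edges is at least $E_v\max_g\nu'_v(g)$, so this quantity is at most $\delta$.

If $v$ is not ambiguous, then $\sum_g\nu'_v(g)\le256\max_g\nu'_v(g)+1/8$. Writing $\phi$ for the fraction of such vertices, we get

$$\tfrac34\le(1-\phi)+256\,\delta+\phi/8 ,$$

and hence $\phi\le3/7$. ∎

Let $M_b$ be the number of sample points in block $b$. By Chernoff's bound, all $M_b$ are at most $2M^{3/4}$, except with probability $Me^{-M^{3/4}/3}$. For the rest of the proof we condition on an assignment of points to blocks with this property. The block data and the arrays $Y^{(i)}$ remain random.

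We first treat the active blocks.

**Lemma 3.** *Condition also on the activity of the block of point $i$, and suppose that $x\ge32A$. Then $P(K_i\ge2)\le2e^{-t/8}+1/M$.*

*Proof.* Since $x\le|W'|/(8n)$, Lemma 2 applies. By Hoeffding's inequality, $v_l$ is ambiguous for at least $t/4$ indices $l$, except with probability $e^{-t/8}$. In that case fix $64t$ entries $(l,g)$ with $g$ heavy at $v_l$.

Condition on $Y^{(i)}$. Call an entry *lit* if some variable of $S_0$ tests it for its actual value $Y^{(i)}_{l,g}$. By (5), any given $32t$ of the fixed entries are all unlit with probability at most $\exp(-32t\,x/(8A))\le e^{-128t}$. So at least $32t$ entries are lit, except with probability $2^{64t}e^{-128t}\le e^{-t}$.

Choose $32t$ variables of $S_0$ that light distinct entries. Another point $i'$ can share the pattern of $i$ only if all of them equal 1 on $i'$.

If $i'$ is in the same block, this prescribes $32t$ entries of the independent array $Y^{(i')}$, and has probability $Z^{-32t}$. If $i'$ is in another block, condition on $Y^{(i')}$ and on all data of that block except the components $z$ of its probes. The chosen variables lie in distinct bundles, so they equal 1 independently, each with probability at most $1/Z$.

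In both cases the probability is at most $Q^{-32}\le M^{-2}$. Sum over $i'$. ∎

In the quiet blocks, patterns have short descriptions. Define the *signature* of a point to be the set of quadruples $(w,j,v,g)$ such that $w\in W'$ is active in its block, with a probe $(l,j,z)$ satisfying

$$v=v_l,\qquad u_j\sim v,\qquad Y_{l,g}=z .$$

A variable $(w,\vec a)\in S$ equals 1 exactly when the signature contains $(w,j,v,f_{u_jv}(a_j))$ for some $j$ and $v$. This decoding rule does not involve the block data.

For a pattern $\pi\in\{0,1\}^S$, let $h(\pi)$ be the least size of a set of quadruples that decodes to $\pi$, or $\infty$ if there is none. There are at most $n^8rA\le N^2$ quadruples, so

$$\sum_\pi(2N^2)^{-h(\pi)}\le2. \tag{6}$$

Given the activity, the expected size of a signature is $|W'|\rho\kappa A/Z$. Hence

$$E\big[h(s^{(i)}_S)\mid\rho\big]\le Atx. \tag{7}$$

To combine the two regimes, set

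$$G(\pi)=\min\{h(\pi)\log(2N^2),\ \log M\},\qquad F=\sum_{i:\,K_i\ge2}G(s^{(i)}_S).$$

Replace every pattern seen only once by a common symbol $*$. The frequency is still a function of the resulting symbol, so $R(S)$ is at most the empirical entropy of that symbol. Give weight 1 to $*$ and weight $e^{-G(\pi)}$ to each repeated pattern $\pi$. There are at most $M$ repeated patterns, so by (6) the weights sum to at most 4. Gibbs' inequality gives

$$R(S)\le\log4+F/M. \tag{8}$$

We now bound $E\,F/M$. As the activity runs over its $J$ values, $x$ runs over a geometric progression of ratio 2. By Lemma 3 and $t\ge8\log\log n$, the values $x\ge32A$ contribute at most $2\log M/\log n+1$. By (7), the remaining values contribute at most

$$\frac{\log M}J\sum_{d\ge0}\min\{\Gamma2^{-d},1\}\le\frac{\log M}J\,(3+\log_2^+\Gamma),\qquad \Gamma=\frac{32A^2\,t\log(2N^2)}{\log M}.$$

Both $J$ and $\log n$ are of order $\log N$, and $\Gamma\le C(1+\log\log N/\lambda)$. Thus $E\,F/M$ is bounded by the right side of (4).

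Finally we pass from one set $S$ to all of them. McDiarmid's inequality [13] states that if changing the $b$-th of several independent inputs changes $F$ by at most $d_b$, then

$$P(F>E\,F+\theta)\le\exp\Big(-2\theta^2\Big/\sum_b d_b^2\Big).$$

Take the $b$-th input to be the data of block $b$ together with the arrays of its points. Deleting one point lowers $F$ by an amount between 0 and $2\log M$: its own term disappears, and at most one other point becomes unique. So we may take $d_b=2M_b\log M$. Since $\sum_bM_b^2\le2M^{7/4}$,

$$P(F>E\,F+M)\le\exp\Big(-\frac{M^{1/4}}{4\log^2M}\Big).$$

There are $2^N\le2^{M^{1/8}}$ sets $S$. A union bound and (8) prove (ii). In both cases the total failure probability is at most $e^{-cn}\le1/N$, which completes the proof of Theorem 2. ∎

For $S=[N]$, Lemma 3 applies at every activity, so the systems in case (ii) are undersampled. When $\lambda\ge\log\log N$, the bound (4) is $O(\lambda)$. By Theorem 1, no undersampled system has an expected optimum of smaller order.

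## 5 Applications

A *selection rule* is an algorithm, possibly randomized, that reads the $M\times N$ sample and returns a set $S$. It is *efficient* if it runs in time polynomial in $MN$.

We apply Theorem 2 to the target

$$B=\lceil\sqrt M/Q\rceil,\qquad \omega_b\propto B+b. \tag{9}$$

It is admissible because $\omega_b\le2/B\le2M^{-3/8}$. The Appendix shows that a sample from it has relevance at least $\frac12\log M-C_0$ with probability at least $0.99$, where $C_0$ is an absolute constant. By (1), no sample of size $M$ exceeds this by more than a constant.

### 5.1 Nearly maximal relevance can be out of reach

**Corollary 1.** *There is a constant $C$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient selection rule has the following property for all large $M$: for every law on $N\le M$ binary variables whose samples satisfy $R^*\ge\frac12\log M-C_0$ with probability at least $0.99$, the rule achieves*

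$$R(S)\ge C\log\log\log M$$

*with probability at least $3/4$.*

*Proof.* Apply Theorem 2 with $M=N^8$ and the target (9), and run the rule. If $\varphi$ is satisfiable, the rule reaches the threshold with probability at least $3/4-o(1)$. If it is not, and $C$ is large enough, (4) keeps every set below half the threshold with probability $1-o(1)$. Evaluating $R(S)$ then decides satisfiability in randomized polynomial time. ∎

### 5.2 Blind selection has the optimal order

**Corollary 2.** *There is a constant $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$, no efficient selection rule satisfies*

$$E\,R^*\le c\log N\cdot E\,R(S)+1$$

*for all laws on $\{0,1\}^N$ and all large $N$ and $M$. Under this assumption, the factor $\log N$ in Theorem 1 is optimal up to a constant.*

*Proof.* Take $M=N^{\lceil\log\log N\rceil}$ and the target (9). If $\varphi$ is unsatisfiable, then $R^*\le C_1\lambda$ except with probability $1/N$, for an absolute constant $C_1\ge1$.

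Suppose $\varphi$ is satisfiable and the construction succeeds. Then $E\,R^*\ge0.45\log M$, so the assumed guarantee gives $E\,R(S)\ge0.4\lambda/c$. This is at least $3C_1\lambda$ when $c$ is small. Since $R(S)\le\lambda\log N$, we have $R(S)\ge2C_1\lambda$ with probability at least $1/\log N$.

Repeating the whole experiment $\lceil\log^2N\rceil$ times separates the two cases, in time $|\varphi|^{O(\log\log|\varphi|)}$. ∎

### 5.3 Zipf's law and other forms of the criterion

Theorem 2 also accepts the weights $\omega_b\propto1/(b+\lceil\sqrt M/Q\rceil)$, for $b\le M/Q$. The hidden state of rank $k$ then has probability proportional to $(1+o(1))/(k+\sqrt M)$, which is Zipf's law over the ranks $\sqrt M\ll k\le BQ$. With $M=N^8$, a system with such a marginal cannot in general be distinguished efficiently from one with $R^*=O(\log\log\log M)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The lower bounds persist if the number of selected variables is prescribed, as in [1, 5], because one can try all $N$ values. The bound (4) holds at every resolution. It also bounds the empirical entropy of any coarsening of the frequency classes, such as those obtained by merging adjacent frequencies in [2].

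## 6 Discussion

The relevance of a given set of variables is easy to compute. Finding a set of high relevance is another matter. Under the assumption of Corollary 2, no efficient refinement of the searches in [1, 5] can improve on the worst case guarantee of a random ordering by more than a constant factor. An explanation of their success on real data must therefore use special properties of those data. The same applies to the view that Zipf's law results from a good choice of variables: that such variables exist does not ensure that they can be found.

The closest earlier work on the algorithmic side concerns Unique Coverage, where one selects sets so as to cover many elements exactly once. Demaine, Feige, Hajiaghayi and Salavatipour [14] gave a logarithmic approximation and lower bounds for that problem. Guruswami and Lee [15] proved hardness within $\log^{1-\epsilon}n$, unless NP has quasipolynomial algorithms. Our use of geometrically spaced scales, in both directions, comes from this literature.

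Our problem has an additional difficulty. To come within a constant of the ceiling (1), almost every sample point must contribute, whereas instances of Unique Coverage in which every element can be covered exactly once admit a constant factor approximation [16]. The hidden array $Y$ gets around this, since it makes consistent repeated coverage harmless and inconsistent coverage destructive. For a different criterion of representation, the information bottleneck, Bruno and Vaccaro [17] recently proved NP-hardness, including approximation within an inverse polynomial additive error.

Two limitations should be stated. Under the sole assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$, our lower bound misses Theorem 1 by a factor $\log\log\log N$. Corollary 2 removes this factor only under a stronger assumption. Also, the hard systems are artificial and the constants are very large, so the lower bounds make no numerical prediction for a given data set. It would be useful to know which natural classes of systems, for example those with pairwise interactions, allow the relevance to be approximated within a constant factor.

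## Appendix: How informative is the target? A Poisson estimate

Consider the law (9). Its states have probabilities of order $M^{-1/2}$. Put $M'=M-2$ and $\theta_b=M'\omega_b/Q$. The $\theta_b$ are of order $\sqrt M$, and form an arithmetic progression whose step $\Delta$ is of order $M/(B^2Q)$, that is, of order $Q$. Write $P_\theta(k)=e^{-\theta}\theta^k/k!$, and recall that $P_\theta(k)\le C\theta^{-1/2}$.

Suppose points 1 and 2 fall in distinct states, of blocks $b$ and $b'$. A multinomial vector is a vector of independent Poisson variables conditioned on their sum. So the probability that each of the two states occurs exactly $k$ more times is

$$P_{\theta_b}(k)\,P_{\theta_{b'}}(k)\,\frac{P_{M'-\theta_b-\theta_{b'}}(M'-2k)}{P_{M'}(M')}\le C\,P_{\theta_b}(k)\,P_{\theta_{b'}}(k).$$

As a function of $\theta$, $P_\theta(k)$ is unimodal and has integral 1. Since $Q\le M^{1/8}$, it follows that for every $k$

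$$\sum_{b'}\omega_{b'}P_{\theta_{b'}}(k)\le\frac2B\Big(\frac1\Delta+CM^{-1/4}\Big)\le\frac C{BQ}\le\frac C{\sqrt M}.$$

Sum over $k$, average over $b$, and add the probability that the two points share a state. This gives $P(K_1=K_2)\le C/\sqrt M$, and hence $E\,\chi_1\le C/\sqrt M$.

By Jensen's inequality, $\hat H[K]\ge-\log\big(M^{-1}\sum_i\chi_i\big)$. Markov's inequality now gives $\hat H[K]\ge\frac12\log M-C_0$ with probability at least $0.99$.

## References

[1] M. Marsili, I. Mastromatteo and Y. Roudi, On sampling and modeling complex systems, *J. Stat. Mech.* (2013) P09003, arXiv:1301.3622.

[2] A. Haimovici and M. Marsili, Criticality of mostly informative samples: a Bayesian model selection approach, arXiv:1502.00356.

[3] R. J. Cubero, J. Jo, M. Marsili, Y. Roudi and J. Song, Statistical criticality arises in most informative representations, arXiv:1808.00249.

[4] M. Marsili and Y. Roudi, Quantifying relevance in learning and inference, arXiv:2202.00339.

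[5] S. Grigolon, S. Franz and M. Marsili, Identifying relevant positions in proteins by Critical Variable Selection, arXiv:1503.03815.

[6] R. Holtzman, M. Giulini and R. Potestio, Making sense of complex systems through resolution, relevance, and mapping entropy, arXiv:2203.00100.

[7] J. Hoffmann-Jørgensen, Sums of independent Banach space valued random variables, *Studia Math.* 52 (1974) 159.

[8] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, Proof verification and the hardness of approximation problems, *J. ACM* 45 (1998) 501.

[9] R. Raz, A parallel repetition theorem, *SIAM J. Comput.* 27 (1998) 763.

[10] U. Feige, A threshold of ln n for approximating set cover, *J. ACM* 45 (1998) 634.

[11] D. Zuckerman, On unapproximable versions of NP-complete problems, *SIAM J. Comput.* 25 (1996) 1293.

[12] D. Moshkovitz, Parallel repetition from fortification, *Proc. FOCS* (2014).

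[13] C. McDiarmid, On the method of bounded differences, in *Surveys in Combinatorics* (1989) 148.

[14] E. D. Demaine, U. Feige, M. Hajiaghayi and M. R. Salavatipour, Combination can be hard: approximability of the unique coverage problem, *SIAM J. Comput.* 38 (2008) 1464.

[15] V. Guruswami and E. Lee, Nearly optimal NP-hardness of unique coverage, ECCC TR15-155.

[16] V. Guruswami and L. Trevisan, The complexity of making unique choices: approximating 1-in-k SAT, *Proc. APPROX* (2005).

[17] R. Bruno and U. Vaccaro, The information bottleneck and the privacy funnel are NP-hard, arXiv:2610.22272.
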